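# Small-Loss Switching Regret for Multi-Armed Bandits, from Oblivious to Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed adversarial bandits over $T$ rounds, with regret measured against arm sequences whose number of switches $S$ is unknown to the learner. Zhang [Zha26] recently obtained expected regret $O(\sqrt{(S+1)KT}\log^4T)$ for all $S$ when the adversary is oblivious. We strengthen this theorem in two directions. The horizon is replaced by the comparator's loss $L$, and the adversary may choose the losses in $B$ adaptive batches. Without knowing $S$, $L$ or $B$, one algorithm has regret
$$\tilde O\big(\sqrt{KML}+KM\big),\qquad M=\min\{(S+1)^2,\;S+B\},$$
with high probability against all arm sequences at once. Taking $B=1$ and $L\le T$ recovers Zhang's bound with $\log^{3/2}T$ in place of $\log^4T$. We also prove lower bounds that match up to logarithmic factors. In particular, we determine the Pareto frontier of switching regret against an adversary that sees the learner's actions after any given delay. The algorithm combines a main urn with small birth–death processes, whose net growth measures the loss saved by exploring.

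## 1 Introduction

In an adversarial bandit problem, a learner picks one of $K$ arms in each of $T$ rounds and sees the loss of that arm alone. Switching regret compares its total loss with that of an arm sequence with $S$ switches. Given $S$, the EXP3.S algorithm attains $\tilde O(\sqrt{(S+1)KT})$, which is optimal up to the logarithmic factors hidden by $\tilde O$ [ACFS02].

Whether $S$ must be known [AGO19] depends on the adversary. Marinov and Zimmert [MZ21] showed that, against an adaptive adversary, optimal static regret forces switching regret of order $\min\{T,S\sqrt{KT}\}$. Zhang [Zha26] showed that, against an oblivious adversary, one algorithm has expected regret $O(\sqrt{(S+1)KT}\log^4T)$ for every $S$.

Zhang's theorem has two limitations that are polynomial in size. First, the bound grows like $\sqrt T$ even when the comparator loses almost nothing, although the reason to allow switches is to make the comparator's loss small. Second, the whole loss table must be fixed in advance. An environment that reacts to the learner, however slowly, is covered only by the much weaker fully adaptive bound. We therefore ask:

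> *With $S$ unknown, can switching regret scale with the comparator's loss, and how much adaptivity can the adversary be allowed?*

**Contribution.** We answer both parts up to logarithmic factors. Let the adversary commit to its losses in $B$ batches, choosing each batch after seeing the entire past. Let $L$ be the comparator's loss and $M=\min\{(S+1)^2,S+B\}$.

1. One algorithm has regret $\tilde O(\sqrt{KML}+KM)$ against all comparators with high probability (Theorem 3.1). For an oblivious adversary this is $\tilde O(\sqrt{(S+1)KL}+(S+1)K)$, and the same rate holds whenever $B\le S+1$.

2. Suppose the adversary sees the learner's actions with delay $d$. Then the best achievable regret profiles form the one-parameter family
$$S\;\mapsto\;\min\Big\{T,\sqrt{KT\big(\rho+S+\min\{S^2/\rho,\,T/d\}\big)}\Big\},\qquad\rho\in\{1,\dots,T\}$$
(Corollary 5.2). The endpoints $d=1$ and $d=T$ are the rates of [MZ21] and [Zha26].

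3. For $K\ge3$, both terms in the first result are necessary for every algorithm with near-optimal small-loss static regret (Proposition 5.3).

For example, let $K$ be constant. With an oblivious adversary, $S=T^{1/4}$ and $L=T^{1/2}$, the guarantee improves from $\tilde O(T^{5/8})$ to $\tilde O(T^{3/8})$. With delay $d=\sqrt T$, we obtain static regret $\tilde O(\sqrt T)$ together with regret $\tilde O(T^{3/4})$ for $S=\sqrt T$, where the fully adaptive bound is linear. On the other hand, even a delay of $T^{0.9}$ rules out the oblivious rate for all $S$ at once.

### 1.1 Related Works

**Switching regret with an unknown number of switches.** The closest work is [Zha26], and we take three ideas from it:

- a coin that separates main rounds from challenge rounds;
- restarts triggered by accumulated credit;
- an analysis of a restart-free continuation, conditional on the main learner's randomness.

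We replace its dyadic subroutines, random learning rates and importance weights by urn dynamics.

Qian and Wei [QW26] earlier proposed paying for exploration with negative static regret. They also explained how an adaptive adversary prevents this, by withdrawing a good arm once it is found. Our lower bounds add a reaction delay to the constructions of [MZ21, QW26] and account for what the learner gains during that delay. Doubling schedules that reset after a test fires are standard in nonstationary stochastic bandits; see [WL21].

**Small-loss bounds.** Static regret $\tilde O(\sqrt{KL}+K)$ is known in expectation [AAGO06, Neu15, FLL+16] and with high probability [LST18]. Lykouris, Sridharan and Tardos [LST18] also treat shifting comparators through approximate regret. Their approximation parameter is an input, and its best value depends on $S$. We know of no earlier bound of order $\sqrt{(S+1)KL}$ for unknown $S$.

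**Limited adaptivity and urn models.** Batched bandits [PRCS16] restrict the learner, whereas our batches restrict the adversary. Bounded-memory adversaries [ADT12] see only recent actions, whereas a delayed adversary sees only old ones, like the late adversaries of distributed computing [RSS18].

Our main urn is a variant of Moran's model [Mor58]. Birth–death urns with immigration have been used to allocate treatments with stochastic responses [IRDF00, ZHCC11]. We analyze them under adversarial losses with a discrete form of the generating-function method for time-dependent birth–death processes [Ken48].

## 2 Preliminaries and Notation

**Notation.** Write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. An interval is a nonempty set of consecutive rounds. Logarithms are natural, and $O$ and $\Omega$ hide only absolute constants.

**Problem setting.** Let $T\ge K\ge2$. In round $t$ the learner plays $i_t\in[K]$ and observes $\ell_{t,i_t}$, where $\ell_t\in[0,1]^K$.

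The adversary divides the rounds into consecutive *batches*. Just before a batch begins, it chooses the batch's length and all its loss vectors. It may use its own randomness and everything that has happened so far, including the learner's past random draws. The learner is not told where batches begin.

Let $B$ be the number of batches, which may be random. Oblivious adversaries have $B=1$, and every adaptive adversary fits the model with $B\le T$.

An adversary has *delay* $d\in[T]$ if $\ell_t$ depends only on its own randomness and $i_1,\dots,i_{t-d}$. It can commit to $d$ rounds at a time, so it fits the model with $B=\lceil T/d\rceil$.

**Switching regret.** For $\mathbf u\in[K]^T$, let
$$S(\mathbf u)=\sum_{t=2}^T\mathbb I\{u_t\ne u_{t-1}\},\qquad L(\mathbf u)=\sum_{t=1}^T\ell_{t,u_t},\qquad \mathrm{Reg}_T(\mathbf u)=\sum_{t=1}^T\ell_{t,i_t}-L(\mathbf u).$$
Comparators are evaluated on the realized losses and may be chosen in hindsight. Let $\mathcal U_S=\{\mathbf u:S(\mathbf u)\le S\}$, and let $\mathbf 1$ be the sequence that always plays arm 1.

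## 3 Algorithm: A Main Urn with Birth–Death Scouts

**Algorithm intuition.** We round losses randomly to $\{0,1\}$ and measure time by the main learner's losses, which we call *ticks*. Over $n$ ticks, the main learner has regret $O(R)$ against every fixed arm on every interval, where $R=\tilde O(\sqrt{Kn})$. On $k$ intervals this gives $O(kR)$. We want $\tilde O(\sqrt k\,R)$ while spending only $O(R)$ on further exploration.

The exploration budget is kept in *tokens*, each labeled with an arm. A token occasionally causes its arm to be played, and it dies if that arm loses. At the same rate, it duplicates when the main learner loses. Births minus deaths is then an unbiased estimate of the loss saved. A population cannot be negative, so the estimated cost of exploring is at most the number of tokens supplied from outside. We supply about $R$ of them, at random ticks.

Tokens live in *scouts* of different capacities, and smaller scouts evolve faster. A full scout is emptied, and its tokens become *credit*.

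Ignoring logarithms, suppose an arm beats the main learner by $A$ on an interval whose losses are already fixed. Then the scout of capacity about $A$ fills with probability at least about $A/R$. So $k$ such intervals yield credit of about $kA^2/R$ or more. We restart when the credit reaches order $R$, which forces $kA\lesssim\sqrt k\,R$.

---

**Algorithm 1: A main urn with birth–death scouts**

**Input:** $K$, $T$ and $\delta\in(0,1)$.

Set $\Lambda=\lceil10\log(T/\delta)\rceil$. For $r\in[\Lambda]$, set $N_r=2^r$ and $\beta_r=1/(2\Lambda N_r)$. Start a phase at level 1.

**To start a phase at level $j$:** set
$$m=2^jK,\qquad R=2^jK\Lambda,\qquad n=4^jK\Lambda.$$
Set $G=C=0$, and set $V_a=2^j$ and $W_{r,a}=0$ for all $a\in[K]$ and $r\in[\Lambda]$.

**In each round $t$:**

1. Independently draw a fair bit $b_t$, a variable $U_t\sim\mathrm{Unif}(0,1)$, an arm $a_t\sim V/m$, and a *ticket*. For each pair $(r,a)$, the ticket is $(\mathsf{old},r,a)$ with probability $\beta_rW_{r,a}$ and $(\mathsf{new},r,a)$ with probability $1/R$. Otherwise it is blank.
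2. If $b_t=0$ and the ticket is $(\mathsf{old},r,a)$, play $i_t=a$. In all other cases play $i_t=a_t$. Set $X_t=\mathbb I\{U_t<\ell_{t,i_t}\}$.
3. If $b_t=1$ and $X_t=1$ (a *tick*), do the following.
   - Increase $G$ by one and decrease $V_{a_t}$ by one.
   - Using the updated counts, draw an arm $a'$ with probability $(V_{a'}+2)/(m-1+2K)$, and increase $V_{a'}$ by one.
   - If the ticket is $(\mathsf{old},r,a)$ or $(\mathsf{new},r,a)$, increase $W_{r,a}$ by one. If now $\sum_iW_{r,i}=N_r$, add $N_r$ to $C$ and set $W_{r,i}=0$ for all $i$ (a *harvest* of scout $r$).
4. If $b_t=0$, $X_t=1$ and the ticket is $(\mathsf{old},r,a)$, decrease $W_{r,a}$ by one.
5. If $C\ge20R$, start a phase at level 1. Otherwise, if $G=n$, start a phase at level $j+1$.

---

**Algorithm walkthrough.** The main urn holds $m$ balls at the start of each round, and $V_a$ of them carry arm $a$. Scout $r$ holds $W_{r,a}$ tokens of arm $a$ and fewer than $N_r$ tokens in total. The ticket distribution is valid: old tickets have total probability at most $\sum_r\beta_rN_r=1/2$, and new tickets have total probability $K\Lambda/R=2^{-j}\le1/2$.

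A token added through an old ticket is a *birth*, and one added through a new ticket is a *newcomer*. A removal in line 4 is a *death*.

An *epoch* is a maximal run of phases at levels $1,2,3,\dots$. Every epoch except the last ends because the credit $C$ of its final phase reaches $20R$. A round takes $O(K\Lambda)$ arithmetic operations.

**Theorem 3.1.** *Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\mathbf u)=O\Big(\sqrt{K\,\Phi(\mathbf u)\,L(\mathbf u)}+K\,\Phi(\mathbf u)\Big)$$
*simultaneously for all $\mathbf u\in[K]^T$. Here $B$ is the realized number of batches, and*
$$\Phi(\mathbf u)=\min\big\{(S(\mathbf u)+1)^2\Lambda,\;(S(\mathbf u)+B)\Lambda^3\big\}.$$

Both the regret and $L(\mathbf u)$ are at most $T$, so on the same event the regret is $O(\sqrt{K\Phi(\mathbf u)T})$. For $B=1$ and $\delta=1/T$ we obtain
$$\mathbb E\Big[\max_{\mathbf u\in\mathcal U_S}\mathrm{Reg}_T(\mathbf u)\Big]=O\big(\sqrt{(S+1)KT}\,\log^{3/2}T\big)\qquad\text{for all }S.$$
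This implies the main theorem of [Zha26].

**Proof overview.** We first replace the losses by integer counts with the same conditional means. In these counts, a phase's regret is at most that of the main urn, plus $2R$, minus the credit.

We then bound the main urn's regret in two ways. One bound is linear in the number of switches and holds for every adversary. The other uses the scouts and grows with the square root of the number of switches and batches.

A completed epoch without a switch has enough credit to cancel its regret, so at most $S+1$ epochs contribute. Their values of $R$ are controlled by the number of ticks. That number is at most the learner's counted loss, which leads to the small-loss bound.

## 4 Proof of Theorem 3.1

Condition on the adversary's own randomness. Generate each round from two independent seeds. The seed $\xi_t$ contains $b_t$, $U_t$ and the uniform variables used to draw $a_t$ and the replacement ball. The seed $\zeta_t$ is the uniform variable used to draw the ticket. Define
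$$\mathcal F_t=\sigma(\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_t),\qquad \mathcal G_t=\sigma(\xi_1,\dots,\xi_T,\zeta_1,\dots,\zeta_t).$$
Then $\ell_t$ is $\mathcal F_{t-1}$-measurable, and $\zeta_t$ is independent of $\mathcal G_{t-1}$.

Level $j$ can be reached only if $j=1$ or $4^{j-1}K\Lambda\le T$. We consider only these levels, of which there are at most $T$. We have $\Lambda\ge7$, and each such level satisfies
$$4\Lambda\le R\le2\Lambda T,\qquad \log(m+1)\le\log R\le\Lambda,\qquad Kn/m=R,\qquad R^2=K\Lambda n. \tag{1}$$

For a fixed round $t_0$ and level $j$, the *continuation* $(t_0,j)$ starts a level-$j$ phase at $t_0$ and runs lines 1–4 through round $T$. It uses the seeds and loss vectors of the actual game. There are at most $T^2$ continuations, and each actual phase is an initial part of one of them.

In the actual run or in a specified continuation, let $g_t$ indicate a tick. Put
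$$h_{t,a}=(1-b_t)\,\mathbb I\{U_t<\ell_{t,a}\},\qquad G(I)=\sum_{t\in I}g_t,\qquad A(I,a)=\sum_{t\in I}(g_t-h_{t,a}).$$
Define $A(I,\mathbf u)$ in the same way, with $u_t$ in place of $a$.

Lemmas 4.1, 4.2, 4.4 and 4.6 below fail with probability at most $e^{-\Lambda}$ for each fixed choice of their parameters. We work on the *good event* that none of these instances fails, and bound its probability in Step 4. The lemmas are proved in Appendix A. On the good event, fix any $\mathbf u$, and write $S=S(\mathbf u)$ and $\Phi=\Phi(\mathbf u)$.

**Step 1: express the regret through token counts.** Let $Z_t$ be $1$ if round $t$ has a birth, $-1$ if it has a death, and $0$ otherwise. Set $Y_t=2g_t-Z_t$. Births occur only at ticks and deaths never do, so $g_t\le Y_t\le2$.

At the start of round $t$, let $q=V/m$ and $x_a=\sum_r\beta_rW_{r,a}$. Given $\mathcal F_{t-1}$:

- $i_t$ has law $(1-\|x\|_1/2)q+x/2$;
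- $2g_t$ has mean $\langle q,\ell_t\rangle$;
- $Z_t$ has mean $\frac12\|x\|_1\langle q,\ell_t\rangle-\frac12\langle x,\ell_t\rangle$.

It follows that
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mathbb E[\ell_{t,i_t}\mid\mathcal F_{t-1}],\qquad\text{and also}\qquad \mathbb E[2h_{t,a}\mid\mathcal F_{t-1}]=\ell_{t,a}. \tag{2}$$
We therefore study the counted regret
$$\widehat{\mathrm{Reg}}_I=\sum_{t\in I}(Y_t-2h_{t,u_t})=2A(I,\mathbf u)-\sum_{t\in I}Z_t.$$

**Lemma 4.1.** *Fix a continuation. With probability at least $1-e^{-\Lambda}$, its first $n$ ticks bring at most $2R$ newcomers.*

For a phase $P$, let $R_P$ be its value of $R$ and $C_P$ its final credit. The scouts start empty, so
$$\text{births}+\text{newcomers}-\text{deaths}=C_P+\text{remaining tokens}\ge C_P.$$
Lemma 4.1 now gives
$$\widehat{\mathrm{Reg}}_P\le2A(P,\mathbf u)+2R_P-C_P. \tag{3}$$

**Step 2: bound the regret of the main urn in two ways.** The first bound does not use the batch structure.

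**Lemma 4.2.** *Fix a continuation $(t_0,j)$, an interval $I\subseteq[t_0,T]$ and an arm $a$. With probability at least $1-e^{-\Lambda}$, if $G(I)\le n$ then $A(I,a)\le4R$.*

For the second bound, define the score of $(I,a)$ for scout $r$ by
$$w_r(I,a)=\min\Big\{4,\ \frac1R\Big(A(I,a)-3\beta_rG(I)-\frac{2\Lambda}{\beta_r}\Big)_+\Big\}.$$
The next lemma is the central estimate. It holds whatever the scout contains when $I$ begins, and however the advantage is spread within $I$.

**Lemma 4.3.** *Fix a continuation $(t_0,j)$, a scout $r$, an interval $I=[s,t_1]\subseteq[t_0,T]$ and an arm $a$. On the event that $I$ lies in one batch,*
$$\mathbb P(\text{scout }r\text{ has no harvest in }I\mid\mathcal G_{s-1})\le e^{-w_r(I,a)}.$$

We can sum this estimate even over intervals chosen in hindsight.

**Lemma 4.4.** *Fix a continuation $(t_0,j)$, a scout $r$ and a round $t_1\ge t_0$. Let $D$ be the number of harvests of scout $r$ in $[t_0,t_1]$. With probability at least $1-e^{-\Lambda}$, the inequality*
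$$\sum_iw_r(I_i,\alpha_i)\le7(D+\Lambda)$$
*holds for all arms $\alpha_i$ and all families of disjoint intervals $I_i\subseteq[t_0,t_1]$ in which each interval lies within a batch.*

For an interval $I$, let $S_I$ count the switches of $\mathbf u$ between two rounds of $I$. Let $B_I$ count the batches that meet $I$.

**Lemma 4.5.** *On the good event, every phase $P$ satisfies*
$$A(P,\mathbf u)\le R_P\min\big\{4(S_P+1),\ 80\Lambda\sqrt{S_P+B_P}\big\}.$$

*Proof.* Write $R=R_P$. A phase has at most $n$ ticks. Applying Lemma 4.2 to its $S_P+1$ constant segments gives the first bound.

For the second, cut $P$ at every switch and every batch boundary. This gives $k\le S_P+B_P$ intervals $I_i$, each within a batch and with a constant comparator arm $\alpha_i$. By Lemma 4.2, $A(I_i,\alpha_i)\le4R$, so the cap in $w_r$ has no effect. Thus, for every $r$,
$$A(I_i,\alpha_i)\le R\,w_r(I_i,\alpha_i)+3\beta_rG(I_i)+2\Lambda/\beta_r.$$

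Before the last round of $P$, the credit is below $20R$. Hence scout $r$ has at most $20R/N_r+1$ harvests in $P$. Sum over $i$, apply Lemma 4.4, and use $n\le R^2$ and $\Lambda\ge7$:
$$A(P,\mathbf u)\le7R\Big(\frac{20R}{N_r}+1+\Lambda\Big)+\frac{3n}{2\Lambda N_r}+4k\Lambda^2N_r\le\frac{141R^2}{N_r}+4k\Lambda^2N_r+8\Lambda R.$$

Put $z=4R/(\Lambda\sqrt k)$. If $z\le1$, then directly $A(P,\mathbf u)\le n\le R^2\le\Lambda R\sqrt k$.

If $z>1$, there is an $r\in[\Lambda]$ with $z\le N_r<2z$, because $2z\le16T\le2^\Lambda$ by (1). For this $r$, the last display is at most $(141/4+32+8)\Lambda R\sqrt k\le80\Lambda R\sqrt k$. ∎

**Step 3: cancel the epochs without a switch.** For an epoch $E$, let $R_E$ be the value of $R$ in its final phase. Since $R$ doubles between phases, $\sum_{P\subseteq E}R_P\le2R_E$.

Suppose $S_E=0$ and $E$ is not the last epoch. Its final phase has credit at least $20R_E$, and all credits are nonnegative. By (3) and Lemma 4.5,
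$$\widehat{\mathrm{Reg}}_E\le10\sum_{P\subseteq E}R_P-20R_E\le0.$$

Let $\mathcal E$ be the set of all other epochs, so $|\mathcal E|\le S+1$. Put
$$\mu_E=\min\big\{S_E+1,\ \Lambda\sqrt{S_E+B_E}\big\}\ge1.$$
Equation (3) and Lemma 4.5 give $\widehat{\mathrm{Reg}}_E\le324\,\mu_ER_E$.

Each switch and each of the $B-1$ batch boundaries lies inside at most one epoch. Therefore
$$\sum_{E\in\mathcal E}(S_E+1)\le2S+1,\qquad\sum_{E\in\mathcal E}(S_E+B_E)\le2S+B,$$
and so
$$\sum_{E\in\mathcal E}\mu_E\le\sum_{E\in\mathcal E}\mu_E^2\le4\Phi/\Lambda.$$

If $E$ ends at level 1, then $R_E=2K\Lambda$. Otherwise its second-to-last phase contained exactly $R_E^2/(4K\Lambda)$ ticks. In both cases,
$$R_E\le2\sqrt{K\Lambda\,G(E)}+2K\Lambda.$$
By Cauchy–Schwarz and $g_t\le Y_t$,
$$\widehat{\mathrm{Reg}}_{[T]}\le324\sum_{E\in\mathcal E}\mu_ER_E=O\Bigg(\sqrt{K\Phi\sum_{t=1}^TY_t}+K\Phi\Bigg). \tag{4}$$

**Step 4: return to the true losses.**

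**Lemma 4.6.** *Let $\varphi_t,\psi_t\in[0,2]$ be $\mathcal F_t$-measurable, with equal conditional means given $\mathcal F_{t-1}$. Fix an interval $I$ and $\lambda\in(0,1/4]$. With probability at least $1-e^{-\Lambda}$,*
$$\sum_{t\in I}(\varphi_t-\psi_t)\le2\lambda\sum_{t\in I}(\varphi_t+\psi_t)+\Lambda/\lambda.$$

By (2), the lemma applies to the pair $(\ell_{t,i_t},Y_t)$ on $[T]$. It also applies to $(2h_{t,a},\ell_{t,a})$ for every arm and interval. We use these instances for each $1/\lambda\in\{4,5,\dots,4T\}$.

Lemmas 4.1, 4.2, 4.4 and 4.6 together have at most
$$T^2+T^5+\Lambda T^3+(4T+4T^4)\le\Lambda T^5$$
instances. Since $\Lambda\le e^{\Lambda/2}$, the good event fails with probability at most $T^5e^{-\Lambda/2}\le\delta$. The event does not depend on $\mathbf u$.

Now set $\Gamma=K\Phi$, which is at least $(S+1)\Lambda$, and let
$$L_1=\sum_t\ell_{t,i_t},\qquad L_2=\sum_tY_t,\qquad L_3=2\sum_th_{t,u_t},\qquad L_4=L(\mathbf u).$$
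For $i\in\{1,3\}$, Lemma 4.6 gives
$$L_i-L_{i+1}\le2\lambda(L_i+L_{i+1})+\Gamma/\lambda,$$
where for $i=3$ we sum over the $S+1$ segments of $\mathbf u$. Choose $1/\lambda=\max\{4,\lceil\sqrt{(L_i+L_{i+1})/\Gamma}\rceil\}$, which is at most $4T$. Together with (4) for $i=2$, this yields an absolute constant $c$ such that
$$L_i-L_{i+1}\le c\sqrt\Gamma\Big(\sqrt{L_i+L_{i+1}}+\sqrt\Gamma\Big),\qquad i=1,2,3.$$

Dividing by $\sqrt{L_i+\Gamma}+\sqrt{L_{i+1}+\Gamma}$ gives $\sqrt{L_i+\Gamma}-\sqrt{L_{i+1}+\Gamma}\le2c\sqrt\Gamma$. Adding the three inequalities gives
$$\sqrt{L_1+\Gamma}\le\sqrt{L_4+\Gamma}+6c\sqrt\Gamma.$$
Squaring shows $L_1-L_4=O(\sqrt{\Gamma L_4}+\Gamma)$, which is Theorem 3.1. ∎

## 5 Matching Lower Bounds

A delayed adversary cannot withdraw a good arm as soon as it is found. It can, however, make the gaps so small that $d$ rounds of profit do not repay the search.

We use one published lower bound [ACFS02, Theorem 5.1]. For every $K\ge2$ and horizon $H$, some distribution over loss tables forces every algorithm to have expected static regret at least $\frac1{20}\min\{H,\sqrt{KH}\}$. For $S<T$, concatenate $S+1$ independent copies with $H=\lfloor T/(S+1)\rfloor$ and pad with zero losses. The resulting oblivious adversary forces
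$$\mathbb E\Big[\max_{\mathbf u\in\mathcal U_S}\mathrm{Reg}_T(\mathbf u)\Big]\ge\frac1{40}\min\big\{T,\sqrt{(S+1)KT}\big\}. \tag{5}$$

**Theorem 5.1.** *Let $d\in[T]$, $0\le S<T$ and $\rho\ge1$. Suppose an algorithm has $\mathbb E[\mathrm{Reg}_T(\mathbf 1)]\le\sqrt{\rho KT}$ against every adversary with delay $d$. Then some adversary with delay $d$ forces*
$$\mathbb E\Big[\max_{\mathbf u\in\mathcal U_S}\mathrm{Reg}_T(\mathbf u)\Big]=\Omega\Big(\min\Big\{T,\sqrt{KT\big(S+1+\min\{S^2/\rho,\,T/d\}\big)}\Big\}\Big).$$

*Proof.* By (5), it suffices to prove a lower bound of order
$$\Psi=\min\big\{T,\ S\sqrt{KT/\rho},\ T\sqrt{K/d}\big\},$$
and we may assume $S\ge2$. Set
$$k=K-1,\quad Q=\lfloor S/2\rfloor,\quad \tau=\lfloor T/Q\rfloor,\quad \nu=\Big\lceil\max\Big\{\frac dk,\frac{300^2\rho T}{S^2K}\Big\}\Big\rceil,\quad\Delta=\frac1{12\sqrt\nu}.$$
Then $k\ge K/2$, $Q\ge S/3$, $Q\tau\ge T/2$ and $T/\sqrt\nu=\Omega(\Psi)$. If $\nu>\tau/2$, then $T/\sqrt\nu\le\min\{T,\sqrt{2ST}\}$, and (5) suffices. So assume $\nu\le\tau/2$.

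*The adversary.* There are $Q$ stages of $\tau$ rounds, followed by zero losses. Each stage independently has a hidden arm with probability $1/10$. When present, that arm is uniform on $\{2,\dots,K\}$.

Losses in a stage are Bernoulli, generated from independent uniform variables drawn in advance. Arm 1 has mean $1/2$ and the other arms have mean $1/2+\Delta$, with one exception. The hidden arm is *good* in round $t$, with mean $1/2-\Delta$, if it was played fewer than $\nu$ times in this stage up to round $t-d$.

This adversary has delay $d$. The hidden arm is played at most $\nu+d\le2\nu k$ times while it is good.

*Indistinguishability.* Condition on the transcript before a stage. Let $\mathbb P_0$ be the law of the stage with no hidden arm, and $\mathbb P_a$ its law with hidden arm $a$. Let $E_a$ be the event that $a$ is played at least $\nu$ times in the stage.

This event is determined by the transcript stopped at the $\nu$-th play of $a$ or at the end of the stage. The two laws differ only in observations of arm $a$. By the chain rule, the divergence between the stopped transcripts is at most
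$$\nu\,\mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)\le16\nu\Delta^2=\tfrac19.$$
Pinsker's inequality gives $\mathbb P_a(E_a)\le\mathbb P_0(E_a)+1/4$.

Let $\pi$ be the average of $\mathbb P_0(E_a)$ over the stages, their preceding transcripts, and $a\in\{2,\dots,K\}$.

*The learner cannot search often.* A play of an arm $a\ge2$ adds $\Delta$ to the expected regret against arm 1, unless $a$ is good, in which case it subtracts $\Delta$. Thus
$$\mathbb E[\mathrm{Reg}_T(\mathbf 1)]\ge Q\Delta\nu k\Big(\frac9{10}\pi-\frac2{10}\Big).$$
If $\pi\ge1/2$, the right side is at least $SK\sqrt\nu/288>\sqrt{\rho KT}$, contrary to the hypothesis. Hence $\pi<1/2$.

*The learner misses the good arms.* Let $\mathbf u$ play the hidden arm while it is good, and arm 1 otherwise. It has at most $2Q\le S$ switches.

Both $u_t$ and $i_t$ are independent of the uniform variables that generate $\ell_t$. The expected regret is therefore the expected sum of the gaps between their means, and all these gaps are nonnegative.

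If $a$ is hidden and $E_a$ fails, then $a$ is good throughout the stage. The gaps in that stage sum to at least $\Delta(\tau-\nu)\ge\Delta\tau/2$. Consequently,
$$\mathbb E[\mathrm{Reg}_T(\mathbf u)]\ge\frac Q{10}\Big(1-\pi-\frac14\Big)\frac{\Delta\tau}2\ge\frac{\Delta T}{160}=\Omega(\Psi).\qquad∎$$

Fix $K$, $T$ and $d$. For an algorithm, let $\mathcal R_S$ be the supremum of $\mathbb E[\max_{\mathbf u\in\mathcal U_S}\mathrm{Reg}_T(\mathbf u)]$ over adversaries with delay $d$. Define
$$F_\rho(S)=\min\Big\{T,\sqrt{KT\big(\rho+S+\min\{S^2/\rho,\,T/d\}\big)}\Big\}.$$

**Corollary 5.2 (Pareto frontier).** *For every $\rho\in[T]$, there is an algorithm that knows neither $S$ nor $d$ and has $\mathcal R_S=O(F_\rho(S)\log^{3/2}T)$ for all $0\le S<T$. Conversely, for every algorithm there is a $\rho\in[T]$ such that $\mathcal R_S=\Omega(F_\rho(S))$ for all $0\le S<T$.*

The last result shows that both terms of Theorem 3.1 are needed. In it, $B\ge1$ is a fixed integer, and all adversaries use at most $B$ batches.

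**Proposition 5.3.** *Let $K\ge3$ and $\gamma\ge1$. Suppose that, for every $L'\ge K$, an algorithm has $\mathbb E[\mathrm{Reg}_T(\mathbf 1)]\le\gamma\sqrt{KL'}$ against all adversaries under which $L(\mathbf 1)\le L'$ surely. Let $S,L\ge0$ be integers, put*
$$M_\gamma=S+1+\min\{S^2/\gamma^2,B\},$$
*and assume $T\ge L+KM_\gamma$. Then there are an adversary and a random comparator $\mathbf u\in\mathcal U_S$ with $L(\mathbf u)\le L$ such that*
$$\mathbb E[\mathrm{Reg}_T(\mathbf u)]=\Omega\big(\sqrt{KM_\gamma L}+KM_\gamma\big).$$

Algorithm 1 with $\delta=1/T$ meets the hypothesis with $\gamma=O(\log T)$. For polylogarithmic $\gamma$, the quantity $M_\gamma$ equals $\min\{(S+1)^2,S+B\}$ up to logarithmic factors. The corollary and the proposition are proved in Appendix B.

## 6 Conclusion

Switching regret can adapt at once to the number of switches, the comparator's loss and the number of times the adversary reacts. The resulting rates are optimal up to logarithmic factors, and they connect the known oblivious and adaptive rates through every intermediate delay. We do not claim that the powers of the logarithm are optimal. It also remains to find the corresponding frontier for structured action sets, where giving every action its own tokens is too expensive.

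## Appendix A: Omitted Details in Section 4

### A.1 Conditioning

Fix a continuation $(t_0,j)$ and a round $s\ge t_0$. The batch containing $s$ is chosen before round $s$ is played. Its endpoints and all its losses are therefore $\mathcal F_{s-1}$-measurable.

The continuation's main urn never restarts and never consults a ticket. Its path is a function of the losses and the seeds $\xi_t$. This gives the following fact.

> **(M)** The values $g_t$ and $h_{t,a}$, for all $a$ and all $t$ from $t_0$ to the end of the batch containing $s$, are $\mathcal G_{s-1}$-measurable.

Tickets may influence later batches through the adversary. Fact (M) makes no assertion about those batches.

### A.2 Proof of Lemma 4.1

Given $\mathcal G_{t-1}$, the value $g_t$ is known, and a newcomer arrives with probability $2^{-j}g_t$. Hence
$$\exp\big(\#\text{newcomers}-(e-1)2^{-j}\,\#\text{ticks}\big)$$
is a supermartingale that starts at 1. Stop it at the $n$-th tick or at round $T$, whichever comes first.

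We have $2^{-j}n=R$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$ there are at most $(e-1)R+\Lambda$ newcomers by that time. This is at most $2R$, since $\Lambda\le R/4$. ∎

### A.3 Proof of Lemma 4.2

Write $I=[s,t_1]$ and $\kappa=1/(m-1+2K)$. Let $v_t$ be the value of $V_a$ after round $t$, and let $v_{s-1}$ be its value when round $s$ begins. We show that
$$\Theta_t=\frac1{v_t+1}\prod_{i=s}^t(1-\kappa)^{-g_i}\Big(1-\frac1m\Big)^{h_{i,a}}$$
is a supermartingale for $(\mathcal F_t)$. Condition on $\mathcal F_{t-1}$ and write $v=v_{t-1}$.

*Case $b_t=0$.* The urn does not change, so $\Theta_t/\Theta_{t-1}$ has mean $1-\ell_{t,a}/m$.

*Case $b_t=1$.* Here $h_{t,a}=0$. Suppose a tick occurs and $v'$ balls of arm $a$ remain after the removal. Averaging $1/(v_t+1)$ over the replacement gives
$$\frac1{v'+1}-(v'+2)\kappa\Big(\frac1{v'+1}-\frac1{v'+2}\Big)=\frac{1-\kappa}{v'+1}.$$
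So the replacement exactly cancels the factor $(1-\kappa)^{-1}$.

A ball of arm $a$ is removed with probability $v\ell_{t,a}/m$. This requires $v\ge1$, and it multiplies $1/(v+1)$ by $1+1/v$. Thus $\Theta_t/\Theta_{t-1}$ has mean at most $1+\ell_{t,a}/m$.

The two cases average to at most 1. Since $\Theta_{s-1}\le1$, Markov's inequality gives $\Theta_{t_1}\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$.

On that event, take logarithms and use $-\log(1-\kappa)\ge\kappa$ and $\log(1-1/m)\ge-1/(m-1)$:
$$\kappa G(I)-\frac1{m-1}\sum_{t\in I}h_{t,a}\le\Lambda+\log(m+1)\le2\Lambda.$$
Multiply by $m-1$, and note that $(m-1)\kappa=1-2K\kappa\ge1-2K/m$. This gives
$$A(I,a)\le2KG(I)/m+2m\Lambda.$$
When $G(I)\le n$, the right side is at most $4R$. ∎

### A.4 Proof of Lemma 4.3

Condition on $\mathcal G_{s-1}$. By (M), this fixes $g_t$ and $h_{t,a}$ throughout $I$. Write $\beta=\beta_r$, $N=N_r$, $G=G(I)$ and $H=\sum_{t\in I}h_{t,a}$. We may assume $w_r(I,a)>0$, so that $H<G$.

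**A backward recursion.** The indicators $g_t$ and $h_{t,a}$ are never both 1. Set $y_{t_1}=1/R$, and for $t=t_1,\dots,s$ define
$$y_{t-1}=\begin{cases}y_t\big(1+\beta(1-y_t)\big)&\text{if }g_t=1,\\ y_t(1-\beta)&\text{if }h_{t,a}=1,\\ y_t&\text{otherwise.}\end{cases}$$
In the first case $1-y_{t-1}=(1-y_t)(1-\beta y_t)$. Hence every $y_t$ lies in $(0,1)$. All of them are fixed by the conditioning.

**The generating function.** Let $W_t$ be the value of $W_{r,a}$ after round $t$, and let $W_{s-1}$ be its value when round $s$ begins. Define
$$f_t=\mathbb I\{\text{scout }r\text{ has no harvest in }[s,t]\}\,(1-y_t)^{W_t}.$$
We claim that
$$\mathbb E[f_t\mid\mathcal G_{t-1}]\le e^{-g_ty_t/R}f_{t-1}. \tag{6}$$

After an earlier harvest, both sides vanish. Otherwise put $W=W_{t-1}$. Let $W'$ be the count after this round's addition or removal, but before a possible harvest. Then $f_t\le(1-y_t)^{W'}$, because $f_t=0$ if a harvest occurs. There are three cases.

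If $g_t=1$, the count increases with probability $\beta W+1/R$. The mean of $(1-y_t)^{W'}$ is
$$(1-y_t)^W\Big(1-\beta Wy_t-\frac{y_t}R\Big)\le(1-y_t)^W(1-\beta y_t)^W\Big(1-\frac{y_t}R\Big)\le(1-y_{t-1})^We^{-y_t/R}.$$
The first step uses $1-\sum_iz_i\le\prod_i(1-z_i)$ for $z_i\in[0,1]$.

If $h_{t,a}=1$, the count decreases exactly when the ticket is $(\mathsf{old},r,a)$, which has probability $\beta W$. By Bernoulli's inequality, the mean is
$$(1-y_t)^W\Big(1+\frac{\beta Wy_t}{1-y_t}\Big)\le(1-y_t+\beta y_t)^W=(1-y_{t-1})^W.$$

In the remaining case, $W'=W$ and $y_{t-1}=y_t$. This proves (6).

Let $\Sigma=\sum_{t\in I}g_ty_t$. Iterating (6) from $f_{s-1}\le1$ gives $\mathbb E[f_{t_1}\mid\mathcal G_{s-1}]\le e^{-\Sigma/R}$. If there is no harvest, then $f_{t_1}\ge(1-1/R)^N\ge e^{-2N/R}$. Therefore
$$\mathbb P(\text{scout }r\text{ has no harvest in }I\mid\mathcal G_{s-1})\le e^{-(\Sigma-2N)/R}. \tag{7}$$

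**A lower bound on $\Sigma$.** By (1) and the recursion,
$$\Lambda\ge\log\frac{y_{s-1}}{y_{t_1}}=\sum_{t\in I}g_t\log\big(1+\beta(1-y_t)\big)+H\log(1-\beta)\ge\frac{\beta(G-\Sigma)}{1+\beta}-\frac{\beta H}{1-\beta}.$$
The last step uses $\log(1+z)\ge z/(1+z)$. Since $\beta\le1/3$ and $H<G$, rearranging gives
$$\Sigma\ge G-\frac{1+\beta}{1-\beta}H-\frac{(1+\beta)\Lambda}\beta\ge A(I,a)-3\beta G-\frac{3\Lambda}{2\beta}.$$
Finally, $2N=1/(\Lambda\beta)\le\Lambda/(2\beta)$. Thus $(\Sigma-2N)/R\ge w_r(I,a)$, and (7) proves the lemma. ∎

### A.5 Proof of Lemma 4.4

Intersect each batch with $[t_0,t_1]$. In each intersection, choose disjoint intervals and arms that maximize the total score $w_r$, breaking ties by a fixed rule. Let $\mathcal D$ be the union of these families. Its total score is at least that of every family in the lemma.

By (M), the family chosen in the batch containing $s$, together with its scores, is $\mathcal G_{s-1}$-measurable. In particular, $\mathcal G_{s-1}$ determines whether a member of $\mathcal D$ starts at $s$, and which member it is.

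Suppose one does. Let $w\in[0,4]$ be its score, and let $\chi$ indicate a harvest of scout $r$ during it. By Lemma 4.3,
$$\mathbb E[e^{-\chi}\mid\mathcal G_{s-1}]\le1-(1-e^{-1})(1-e^{-w})\le1-w/7\le e^{-w/7}.$$
The middle step uses $1-e^{-w}\ge(1-e^{-4})w/4$, which follows from concavity.

Let $\Pi_s$ be the product of $e^{w/7-\chi}$ over the members starting at or before $s$. Then $\Pi_s=\Pi_{s-1}$ unless a member starts at $s$. In that case all earlier members have ended, so $\Pi_{s-1}$ is determined by $\mathcal G_{s-1}$. It follows that $\mathbb E[\Pi_s]\le\mathbb E[\Pi_{s-1}]$, and hence $\mathbb E[\Pi_{t_1}]\le1$.

By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\frac17\sum_{\mathcal D}w\le\sum_{\mathcal D}\chi+\Lambda\le D+\Lambda.\qquad∎$$

### A.6 Proof of Lemma 4.6

Put $z_t=\lambda(\varphi_t-\psi_t)\in[-1/2,1/2]$. We use the inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ [CMS07]. Since $z_t$ has conditional mean zero, it gives
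$$\mathbb E\Big[\exp\sum_{t\in I}(z_t-z_t^2)\Big]\le1.$$
Apply Markov's inequality and the bound $(\varphi_t-\psi_t)^2\le2(\varphi_t+\psi_t)$. ∎

## Appendix B: Omitted Details in Section 5

### B.1 Proof of Corollary 5.2

**Upper bound.** Divide the horizon into $\rho$ blocks of length at most $2T/\rho$. Run a fresh copy of Algorithm 1 on each block, with inputs $K$, $T$ and $\delta=T^{-2}$. Theorem 3.1 applies to a block after we condition on the past and append zero losses to its last batch. Its conclusion holds on all blocks with probability at least $1-1/T$.

Let $B=\lceil T/d\rceil$. Suppose block $i$ contains $S_i$ switches and meets $B_i$ batches. Then $\sum_iS_i\le S$ and $\sum_iB_i\le B+\rho$. On a block, both the regret and the comparator's loss are at most $2T/\rho$. So, up to a factor $O(\log^{3/2}T)$, the total regret is at most
$$\sqrt{KT/\rho}\,\sum_i\min\big\{S_i+1,\sqrt{S_i+B_i}\big\}\le\sqrt{KT\min\big\{(S+\rho)^2/\rho,\ S+B+\rho\big\}}.$$
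The minimum under the root is $O(\rho+S+\min\{S^2/\rho,T/d\})$. The failure event adds at most 1 in expectation, and the regret never exceeds $T$.

**Lower bound.** By (5), $\sqrt{KT}/40\le\mathcal R_0\le T$. Take $\rho=\lceil\mathcal R_0^2/(KT)\rceil\in[T]$. Then $\mathcal R_S\ge\mathcal R_0=\Omega(\sqrt{\rho KT})$. Theorem 5.1 applies with this $\rho$ and supplies the remaining terms of $F_\rho(S)$. ∎

### B.2 Proof of Proposition 5.3

First suppose $L\ge KM_\gamma$. Apply Theorem 5.1 to the first $L$ rounds, with $\rho=\gamma^2$ and $d=\lceil L/B\rceil$. Append zero losses to the last batch. There are at most $B$ batches, and every comparator has loss at most $L$. Since $L/d\ge\min\{B,L\}/2$ and $L\ge KM_\gamma$, the regret is $\Omega(\sqrt{KM_\gamma L})$. This is the larger of the two terms.

If $L<KM_\gamma$, it suffices to force expected loss $\Omega(KM_\gamma)$ while a comparator in $\mathcal U_S$ has loss zero.

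Use blocks of $k=K-1\ge2$ rounds. A *secret* arm, uniform on $\{2,\dots,K\}$, has loss 0. Arm 1 has loss $1/8$, and every other arm has loss 1. The comparator follows the secret. Once a construction stops, all losses are zero.

**First construction.** Draw a fresh secret for each of $S+1$ blocks. This adversary is oblivious. With probability at least $1/2$, the learner misses the secret in the first $\lfloor k/2\rfloor$ rounds of a block. Its expected loss is therefore $\Omega(K(S+1))$.

Let $B'=\lfloor\min\{B,S^2/(54\gamma)^2\}\rfloor$. If $B'<2(S+1)$, then $M_\gamma=O(S+1)$, and we are done. So assume $B'\ge2(S+1)$, which gives $M_\gamma=O(B')$.

**Second construction.** Treat each block as a batch. Call a block a *discovery* if the secret is played in it, and draw a new secret only after a discovery. Stop after $B'$ blocks or $S$ discoveries, whichever comes first.

At most $B'$ batches are needed, since the zero losses after block $B'$ can be committed together with that block. The comparator has fewer than $S$ switches.

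Let $D$ count the discoveries, and let $F$ count the plays with loss 1. Fix the learner's randomness. Until a secret is played, the observations do not depend on which untried arm it is. When a secret is drawn, the order in which the learner would first try arms $2,\dots,K$ is therefore already determined. Complete this order arbitrarily if necessary.

The number of arms preceding the secret in this order is uniform on $\{0,\dots,k-1\}$. If the secret is discovered, each of those arms has contributed to $F$. At most one secret remains undiscovered. Thus
$$\mathbb E[F]\ge\frac{k-1}2\,\mathbb E[D]-(k-1)\ge\frac k4\,\mathbb E[D]-k.$$

Secrets are played at most $kD$ times, and $L(\mathbf 1)\le KB'$. The hypothesis gives
$$\gamma K\sqrt{B'}\ge\mathbb E[\mathrm{Reg}_T(\mathbf 1)]\ge\frac78\,\mathbb E[F]-\frac k8\,\mathbb E[D]\ge\frac{3k}{32}\,\mathbb E[D]-k.$$
Since $K\le3k/2$, we obtain $\mathbb E[D]\le27\gamma\sqrt{B'}\le S/2$.

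Hence $D<S$ with probability at least $1/2$. In that case all $B'$ blocks are played, and at least $B'/2$ of them have no discovery. Each such block costs the learner at least $k/8$. Its expected loss is at least $kB'/32=\Omega(KM_\gamma)$. ∎
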